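# A Short Proof of Strong Adaptivity with Time-Varying Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in which a change of decision at round $t$ is charged at a rate $\lambda_t\in[0,\lambda]$. Jacobsen, Esposito, Qiu and Zhang (2026) showed that a single algorithm can have small, data-dependent dynamic regret on all intervals at once. We give a short, self-contained proof of their guarantee, using a simpler algorithm. On every interval $[a,b]$ and against every comparator sequence, its regret is at most
$$
5(G+\lambda)A+12\sqrt{DA\sum_{t=a}^b\big(\|g_t\|^2+\lambda_t\|g_t\|\big)},\qquad A=P_{[a,b]}+D(3+2\ln b).
$$
Here $D$ bounds the diameter of the domain, $G$ bounds the norms of the gradients $g_t$, and $P_{[a,b]}$ is the comparator's path length. This implies the original bound and improves its logarithmic factors. The main observation is that a multiplicative-weights average of gradient descent iterates moves in proportion to its average step size, so a second-order penalty pays for all of its movement. No sleeping experts, covering intervals or parameter-free subroutines are needed.

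## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $w_t$ in a convex set and then pays a convex loss $f_t(w_t)$. When the environment drifts, the best fixed point is a weak benchmark. Dynamic regret (Zinkevich, 2003) lets the benchmark move, and strongly adaptive regret (Daniely et al., 2015) asks for a guarantee on each time interval. The two requirements can be imposed together (L. Zhang et al., 2020; Cutkosky, 2020).

Movement costs pull the other way. Good performance on short intervals requires quick reactions, and each reaction now costs $\lambda_t\|w_t-w_{t-1}\|$. The main theorem of Jacobsen et al. (2026, Theorem 4.2) reconciles these demands. In the notation of Section 2, it provides an algorithm whose regret, on every interval and against every comparator sequence, satisfies
$$
\begin{aligned}
R_{[a,b]}\le\widehat{\mathcal O}\Big(&(D+P_{[a,b]})(G+\lambda)\log^2(b+1)\\
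&+\sqrt{D^2+DP_{[a,b]}}\,\min\Big\{\sqrt{(G^2+G\lambda)|b-a|\log(b+1)},\ \sqrt{V_{[a,b]}}\,\log(b+1)\Big\}\Big).
\end{aligned}\tag{1}
$$
Their proof groups rounds into epochs and reduces the problem to sleeping experts with movement costs. It solves that problem with a parameter-free method, whose stability analysis is imported from Jacobsen and Cutkosky (2022). It then passes from geometric covering intervals to arbitrary intervals, and finally splits each interval according to the comparator's path length. It is natural to ask:

> *Is there a **direct, elementary** proof that the guarantee (1) can be achieved?*

**Contributions.** We give such a proof. Of the steps above, we keep only the grouping into epochs. We run gradient descent with step sizes $\frac14,\frac18,\dots$, never restart any copy, and average the copies with multiplicative weights. One identity bounds the movement of the average (Lemma 3.2). One potential then telescopes over an arbitrary interval (Theorem 3.3). The argument invokes no earlier regret bound.

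Jacobsen et al. state (1) for their own algorithm. We prove it for a different algorithm and do not reanalyze theirs. The assumptions, feedback and prior knowledge are the same. Our algorithm is deterministic, does not know the horizon, and keeps $\mathcal O(\log t)$ experts at round $t$. Its bound (Theorem 4.2) is
$$
\mathcal O\Big((G+\lambda)\big(D\log(b+1)+P_{[a,b]}\big)+\sqrt{\big(D^2\log(b+1)+DP_{[a,b]}\big)V_{[a,b]}}\Big).
$$
This one expression implies both branches of (1). No logarithm multiplies the path length, and no $\log\log$ factors are hidden.

**Related work.** For a fixed movement coefficient, strongly adaptive bounds were obtained by Daniely and Mansour (2019), Z. Zhang et al. (2022) and L. Zhang et al. (2022). The last of these also combines constant-step gradient descent learners that are never restarted, using a chain of discounted normal predictors. Its bound scales with the interval length rather than with the observed gradients. Qiu et al. (2026) treat time-varying coefficients over the whole horizon. Our epoch rule and the substance of Lemma 4.1 are due to Jacobsen et al. (2026), who refined the batching of Z. Zhang et al. (2022) and Qiu et al. (2026). We reprove that lemma in full.

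The other ingredients also have precedents. The gradient descent inequality is that of Zinkevich (2003), and the grid of step sizes follows L. Zhang et al. (2018). The weight update and its conservation of total weight come from ML-Prod (Gaillard et al., 2014), which extends Prod (Cesa-Bianchi et al., 2007). Using one rate for both an expert and its weight is as in MetaGrad (van Erven and Koolen, 2016). Keeping weights above a floor goes back to Littlestone and Warmuth (1994) and Herbster and Warmuth (1998). Starting new experts at the current prediction is a familiar device (e.g., Jun et al., 2017).

Chen et al. (2021) exploit the negative term that a second-order penalty creates, and Qiu et al. (2026) use a related penalty to pay for movement in unconstrained mirror descent. L. Zhang et al. (2021) and Zhao et al. (2023) charge experts for their own movement. For strongly convex losses and a fixed coefficient, Li and Zhang (2026) double that charge and combine it with curvature to absorb the movement of a fixed-share mixture. What we add is the observation that these tools can be arranged so that the penalty cancels the whole movement cost, on every interval and without curvature.

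**Notations.** We write $[a,b]=\{a,\dots,b\}$ and $[T]=[1,T]$. The norm is Euclidean, and $\Pi$ is the projection onto the decision set. The symbol $\mathcal O$ hides absolute constants, and $\widehat{\mathcal O}$ also hides $\log\log$ factors.

## 2 Problem Setting

Let $\mathcal W\subseteq\mathbb R^d$ be nonempty, closed and convex. In round $t\in[T]$ the learner plays $w_t\in\mathcal W$ and the environment picks a convex loss $f_t:\mathcal W\to\mathbb R$. The learner then sees a subgradient $g_t\in\partial f_t(w_t)$ and the next coefficient $\lambda_{t+1}$. For $[a,b]\subseteq[T]$ and comparators $u_a,\dots,u_b\in\mathcal W$, define
$$
R_{[a,b]}=\sum_{t=a}^b\big(f_t(w_t)-f_t(u_t)\big)+\sum_{t=a+1}^b\lambda_t\|w_t-w_{t-1}\|,
$$
$$
P_{[a,b]}=\sum_{t=a+1}^b\|u_t-u_{t-1}\|,\qquad V_{[a,b]}=\sum_{t=a}^b\big(\|g_t\|^2+\lambda_t\|g_t\|\big).
$$
We adopt the assumption of Jacobsen et al. (2026). As in their analysis, Lipschitzness enters as a bound on the observed subgradients.

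**Assumption 2.1** (Boundedness). There are known $D,G,\lambda>0$ such that $\mathcal W$ has diameter at most $D$, and $\|g_t\|\le G$ and $0\le\lambda_t\le\lambda$ for all $t$.

Divide all points by $D$, all $g_t$ and $\lambda_t$ by $G+\lambda$, and all loss values by $D(G+\lambda)$. This divides $R_{[a,b]}$ by $D(G+\lambda)$, $P_{[a,b]}$ by $D$, and $V_{[a,b]}$ by $(G+\lambda)^2$. Our algorithms run on this rescaled instance, so until Theorem 4.2 we take
$$
D=1,\qquad G+\lambda=1.\tag{2}
$$

## 3 Strong Adaptivity with Gradient-Sized Movement Costs

We begin with a problem in which one number serves both as a bound on the gradient and as the price of the next move. At step $\tau=1,2,\dots$ the learner plays $y_\tau\in\mathcal W$ and receives a pair $(v_\tau,h_\tau)$ with
$$
\|v_\tau\|\le h_\tau\le1.\tag{3}
$$
Its regret at this step, against a comparator $\tilde u_\tau\in\mathcal W$, is
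$$
c_\tau=\langle v_\tau,y_\tau-\tilde u_\tau\rangle+h_\tau\|y_{\tau+1}-y_\tau\|.
$$

For $i=0,1,2,\dots$, expert $i$ has step size $\eta_i=2^{-i-2}$. It joins at step $2^i$ and never leaves, so the experts present at step $\tau$ are $E_\tau=\{i\ge0:2^i\le\tau\}$. Each holds a point $x_{\tau,i}\in\mathcal W$ and a weight $z_{\tau,i}>0$. We write
$$
p_{\tau,i}=\frac{\eta_iz_{\tau,i}}{\sum_{m\in E_\tau}\eta_mz_{\tau,m}},\qquad \bar\eta_\tau=\sum_{i\in E_\tau}p_{\tau,i}\,\eta_i .
$$

> **Algorithm 1: Penalized Prod over Gradient Descent**
>
> **Initialize:** any $y_1=x_{1,0}\in\mathcal W$, and $z_{1,0}=1$.
>
> **For** $\tau=1,2,\dots$:
>
> 1. Play $y_\tau$ and receive $(v_\tau,h_\tau)$.
> 2. For each $i\in E_\tau$, set
> $$
> \begin{aligned}
> r_{\tau,i}&=\langle v_\tau,y_\tau-x_{\tau,i}\rangle+3h_\tau^2(\bar\eta_\tau-\eta_i),\\
> x_{\tau+1,i}&=\Pi(x_{\tau,i}-\eta_iv_\tau),\\
> z_{\tau+1,i}&=\max\big\{(1+\eta_ir_{\tau,i})z_{\tau,i},\ \tfrac1{\tau+1}\big\}.
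> \end{aligned}
> $$
> 3. Set $y_{\tau+1}=\sum_{i\in E_\tau}\eta_iz_{\tau+1,i}\,x_{\tau+1,i}\big/\sum_{i\in E_\tau}\eta_iz_{\tau+1,i}$.
> 4. If $\tau+1=2^i$ for some $i$, add expert $i$ with $x_{\tau+1,i}=y_{\tau+1}$ and $z_{\tau+1,i}=\frac1{\tau+1}$.

A new expert is placed at the current average, so its arrival does not move the average. At every step we therefore have
$$
y_\tau=\sum_{i\in E_\tau}p_{\tau,i}\,x_{\tau,i}\in\mathcal W,\qquad\text{and hence}\qquad\sum_{i\in E_\tau}p_{\tau,i}\,r_{\tau,i}=0.\tag{4}
$$

The first lemma keeps all weights in a polynomial range. This is what allows the analysis to start at any step.

**Lemma 3.1.** *Under (2) and (3), for all $\tau$ and $i\in E_\tau$, we have $|r_{\tau,i}|\le2h_\tau$ and $1/\tau\le z_{\tau,i}\le\tau$.*

The second lemma bounds the movement of the average.

**Lemma 3.2.** *Under (2) and (3), $\|y_{\tau+1}-y_\tau\|\le3h_\tau\bar\eta_\tau$ for all $\tau$.*

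This explains the definition of $r_{\tau,i}$. It is the mixture's regret to expert $i$ when each expert $m$ pays a penalty $3\eta_mh_\tau^2$ on top of its linear loss. The mixture's average penalty is $3\bar\eta_\tau h_\tau^2$, which by Lemma 3.2 covers its movement cost. Expert $i$'s own penalty has the same order as the usual error term of gradient descent. Movement costs therefore affect only the constants.

**Theorem 3.3.** *Under (2) and (3), for all $1\le j\le k$, all $\tilde u_j,\dots,\tilde u_k\in\mathcal W$ and every $i\ge0$, Algorithm 1 satisfies*
$$
\sum_{\tau=j}^kc_\tau\le\frac1{\eta_i}\Big(1+2\ln(k+1)+\sum_{\tau=j+1}^k\|\tilde u_\tau-\tilde u_{\tau-1}\|\Big)+\frac{15}2\,\eta_i\sum_{\tau=j}^kh_\tau^2 .
$$

The three proofs are in Appendix A.

## 4 Main Result

To handle arbitrary coefficients, we use the epoch rule of Jacobsen et al. (2026). The learner stays where it is until the accumulated gradient norms exceed the price of moving.

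> **Algorithm 2: Algorithm 1 Run in Epochs**
>
> **Initialize:** $\tau=1$, $v_1=0$, $h_1=0$, and take $y_1$ from Algorithm 1.
>
> **For** $t=1,2,\dots$:
>
> 1. Play $w_t=y_\tau$, and observe $g_t$ and $\lambda_{t+1}$.
> 2. Add $g_t$ to $v_\tau$, and add $\|g_t\|$ to $h_\tau$.
> 3. If $h_\tau>\lambda_{t+1}$, send $(v_\tau,h_\tau)$ to Algorithm 1 and receive $y_{\tau+1}$. In that case set $v_{\tau+1}=0$ and $h_{\tau+1}=0$, and increase $\tau$ by one.

The epoch $I_\tau\subseteq[T]$ consists of the rounds played with counter value $\tau$. The last epoch may be unfinished. From now on $v_\tau=\sum_{t\in I_\tau}g_t$ and $h_\tau=\sum_{t\in I_\tau}\|g_t\|$ denote the final values.

**Lemma 4.1.** *Under Assumption 2.1 and (2), the following hold.*

*(i) Every epoch satisfies (3) and $h_\tau^2\le2V_{I_\tau}$.*

*(ii) Let $[a,b]\subseteq[T]$, with $a\in I_\alpha$ and $b\in I_\beta$. For $\alpha<\tau<\beta$, let $\tilde u_\tau$ be the comparator at the first round of $I_\tau$. Then*
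$$
R_{[a,b]}\le3+P_{[a,b]}+\sum_{\alpha<\tau<\beta}c_\tau .
$$

Combining this with Theorem 3.3 and choosing $i$ in hindsight gives the main result, which we state in the original units. Both proofs are in Appendix B.

**Theorem 4.2.** *Under Assumption 2.1, for every $[a,b]\subseteq[T]$ and all $u_a,\dots,u_b\in\mathcal W$, Algorithm 2 satisfies*
$$
R_{[a,b]}\le5(G+\lambda)A+12\sqrt{DA\,V_{[a,b]}},\qquad\text{where }A=P_{[a,b]}+D(3+2\ln b).
$$
*In particular, it satisfies (1).*

The logarithm and the path length enter additively. Without movement costs, and with the interval length in place of $V_{[a,b]}$, a bound of this shape was given by L. Zhang et al. (2020).

## 5 Discussion

We have shown that strong adaptivity under time-varying movement costs follows from gradient descent, a penalized Prod update with a weight floor, and batching. Jacobsen et al. (2026, Section 5) derive guarantees for delayed feedback and time-varying memory through reductions that use their algorithm only via (1). Algorithm 2 can therefore be used in both reductions.

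Like their method, ours needs an upper bound on $G+\lambda$, and this global quantity appears in the lower-order term. We do not address their question of whether it can be replaced by an interval-local quantity. We also bypass, rather than reprove, their separate result on sleeping experts with movement costs.

## A Proofs for Section 3 (Strong Adaptivity with Gradient-Sized Movement Costs)

When the step $\tau$ is fixed, we drop it from the notation and mark values at step $\tau+1$ with a prime. Sums over $i$ run over $E_\tau$.

### A.1 Proof of Lemma 3.1

The diameter is at most $1$ and all step sizes lie in $(0,\frac14]$. Hence $|r_i|\le h+\frac34h^2\le2h$, and in particular $|\eta_ir_i|\le\frac12$. The lower bound on the weights holds by construction.

By (4), $\sum_i\eta_iz_ir_i=0$. The positive numbers $(1+\eta_ir_i)z_i$ therefore have the same total as the $z_i$. The floor, and the possible arrival of a new expert, add at most $\frac1{\tau+1}$ for each member of $E_{\tau+1}$. Since $|E_{\tau+1}|\le\tau+1$, the total weight grows by at most $1$ per step. It starts at $1$, so it is at most $\tau$ at step $\tau$. ∎

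### A.2 Proof of Lemma 3.2

Put $q_i=\eta_iz_i$ and $Q=\sum_iq_i$. Projection is nonexpansive, so $\|x_i-x_i'\|\le\eta_ih$. The map $s\mapsto\max\{s,\frac1{\tau+1}\}$ is also nonexpansive, and it fixes $z_i\ge\frac1\tau$. Hence
$$
|q_i-q_i'|\le\eta_i|r_i|\,q_i\le2\eta_ih\,q_i .
$$
By the definition of $y'$ we have $\sum_iq_i'(x_i'-y')=0$. Together with (4), this gives
$$
Q\,(y-y')=\sum_iq_i(x_i-y')=\sum_iq_i(x_i-x_i')+\sum_i(q_i-q_i')(x_i'-y').
$$
Since $\|x_i'-y'\|\le1$, the right side has norm at most $3h\sum_iq_i\eta_i=3h\bar\eta\,Q$. ∎

### A.3 Proof of Theorem 3.3

Fix $i$, and drop it from the notation as well. Every $c_\tau$ is at most $2$, so the steps $\tau<2^i$, before the expert joins, contribute at most $2^{i+1}=\frac1{2\eta}$. Let $j_0=\max\{j,2^i\}$. If $j_0>k$, we are done.

Otherwise, set $\tilde u_{k+1}=\tilde u_k$ and consider a step $\tau\in[j_0,k]$. Lemma 3.2 and the definition of $r$ give
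$$
c\le\langle v,y-\tilde u\rangle+3h^2\bar\eta=r+\langle v,x-\tilde u\rangle+3\eta h^2.\tag{5}
$$

For $|s|\le\frac12$ we have $s\le\ln(1+s)+s^2$. Taking $s=\eta r$, and using $z'\ge(1+\eta r)z$ and $|r|\le2h$, we get
$$
\eta r\le\ln z'-\ln z+4\eta^2h^2.\tag{6}
$$

Squaring $\|x'-\tilde u\|\le\|x-\eta v-\tilde u\|$ and rearranging gives
$$
\begin{aligned}
\eta\langle v,x-\tilde u\rangle&\le\tfrac12\|x-\tilde u\|^2-\tfrac12\|x'-\tilde u\|^2+\tfrac12\eta^2h^2\\
&\le\tfrac12\|x-\tilde u\|^2-\tfrac12\|x'-\tilde u'\|^2+\|\tilde u'-\tilde u\|+\tfrac12\eta^2h^2,
\end{aligned}\tag{7}
$$
where the second line holds because $u\mapsto\frac12\|x'-u\|^2$ is $1$-Lipschitz on $\mathcal W$.

Define the potential $\Phi_\tau=\ln z_\tau-\frac12\|x_\tau-\tilde u_\tau\|^2$. Multiplying (5) by $\eta$ and inserting (6) and (7) yields
$$
\eta\,c_\tau\le\Phi_{\tau+1}-\Phi_\tau+\|\tilde u_{\tau+1}-\tilde u_\tau\|+\tfrac{15}2\eta^2h_\tau^2 .
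$$
Sum this over $\tau\in[j_0,k]$. By Lemma 3.1,
$$
\Phi_{k+1}-\Phi_{j_0}\le\ln(k+1)+\ln j_0+\tfrac12\le2\ln(k+1)+\tfrac12 .
$$
Dividing by $\eta$ and adding the $\frac1{2\eta}$ from the early steps proves the claim. ∎

## B Proofs for Section 4 (Main Result)

### B.1 Proof of Lemma 4.1

(i) Every round $t\in I_\tau$ satisfies
$$
\sum_{s\in I_\tau,\ s<t}\|g_s\|\le\lambda_t,
$$
because either the sum is empty or the epoch did not end after round $t-1$. Taking $t$ to be the last round of $I_\tau$ gives $\|v_\tau\|\le h_\tau\le\lambda+G=1$. Moreover,
$$
h_\tau^2=\sum_{t\in I_\tau}\|g_t\|\Big(\|g_t\|+2\sum_{s\in I_\tau,\ s<t}\|g_s\|\Big)\le2V_{I_\tau}.
$$

(ii) By convexity, $f_t(w_t)-f_t(u_t)\le\langle g_t,w_t-u_t\rangle$. The rounds of $[a,b]$ that lie in $I_\alpha\cup I_\beta$ contribute at most $h_\alpha+h_\beta\le2$ to the sum of these terms. An epoch with $\alpha<\tau<\beta$ lies inside $[a,b]$ and contributes
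$$
\langle v_\tau,y_\tau-\tilde u_\tau\rangle+\sum_{t\in I_\tau}\langle g_t,\tilde u_\tau-u_t\rangle\le\langle v_\tau,y_\tau-\tilde u_\tau\rangle+h_\tau P_{I_\tau}.
$$
The terms $h_\tau P_{I_\tau}$ sum to at most $P_{[a,b]}$.

Within $[a+1,b]$, the learner moves only at the first round $t$ of an epoch $I_{\tau+1}$ with $\alpha\le\tau<\beta$. At that round $\lambda_t<h_\tau$, so the move costs at most $h_\tau\|y_{\tau+1}-y_\tau\|$. For $\tau=\alpha$ this is at most $1$. For every other $\tau$ it is the movement term of $c_\tau$. Adding these contributions proves (ii). ∎

### B.2 Proof of Theorem 4.2

Write $R,P,V$ for the quantities on $[a,b]$. First assume (2), so that $A=P+3+2\ln b$.

We apply Lemma 4.1(ii). If its sum is nonempty, we bound it by Theorem 3.3 with $j=\alpha+1$ and $k=\beta-1$. Epochs are nonempty, so $k+1=\beta\le b$. The $\tilde u_\tau$ form a subsequence of $u_a,\dots,u_b$, so their path length is at most $P$. Lemma 4.1(i) gives $\sum_{\tau=j}^kh_\tau^2\le2V$. Whether or not the sum is empty, we obtain
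$$
R\le A+\frac A{\eta_i}+15\eta_iV\qquad\text{for every }i\ge0 .
$$

Take the smallest $i$ with $15\eta_i^2V\le A$. Then $15\eta_iV\le\sqrt{15AV}$. If $i=0$, then $A/\eta_i=4A$. If $i>0$, then $15(2\eta_i)^2V>A$, so $A/\eta_i\le2\sqrt{15AV}$. In both cases
$$
R\le5A+3\sqrt{15AV}\le5A+12\sqrt{AV}.
$$
Undoing the rescaling of Section 2 gives the stated bound.

It remains to deduce (1). Since $\ln(b+1)\ge\ln2$, we have $A\le7(D+P)\ln(b+1)$, and so
$$
R\le35(G+\lambda)(D+P)\ln(b+1)+32\sqrt{(D^2+DP)\,V\ln(b+1)} .
$$
This implies (1) with the second branch of the minimum. If $a<b$, then $V\le2(G^2+G\lambda)(b-a)$, which gives the first branch as well. If $a=b$, then $R\le GD$, which the first term of (1) covers. ∎
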